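# Uniform Equivalence of the Bayes Estimator and the MDL Estimator for Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takeuchi showed that three estimators for an exponential family nearly coincide: the projected Bayes estimator with Jeffreys prior, a Minimum Description Length (MDL) estimator, and a bias-corrected maximum-likelihood estimator (MLE). His theorem confines the sample mean to a fixed compact set away from the boundary of its range. We remove this restriction. a) If the sufficient statistic is bounded, the three estimates differ by at most $C/(N^2\hat\lambda)$ whenever $N\hat\lambda\ge1$. Here $N$ is the sample size, $\hat\lambda$ is the least eigenvalue of the Fisher information at the MLE, and $C$ depends only on the dimension and the diameter of the support. b) For a finite alphabet, the largest difference between the Bayes and MDL estimates over all sequences, including those with no MLE, is $O(N^{-1-\gamma})$, where $\gamma\in[0,1]$ is an explicit affine invariant of the alphabet. The difference is zero for multinomial families. For every other alphabet this order is exact for generic base measures. Every exponent from 1 to 2 occurs.**

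***Index Terms*— Bayes estimator, exponential family, higher order asymptotic theory, individual sequences, Jeffreys prior, Minimum Description Length principle.**

## I. Introduction

This paper concerns the accuracy with which a Bayes estimator can be replaced by an MDL estimator. Takeuchi [1, Theorem 2] compared three estimators for an exponential family: the Jeffreys predictive density projected onto the family, the MDL estimator with the uniform prior on the expectation parameter, and the bias-corrected MLE of the canonical parameter. He proved that their expectation parameters differ by $O(\sqrt{\ln N}\,N^{-3/2})$. Each of them corrects the sample mean by a term of order $1/N$, so the theorem says that the three corrections agree.

The theorem requires the sample mean to stay in a fixed compact subset of the interior of its range. In universal coding, where Jeffreys prior plays a central role [2], this is a serious restriction. A code must handle every sequence, and sequences containing some symbols rarely or never need separate treatment even for multinomial sources [3]. These are also the sequences for which a correction of order $1/N$ matters most, since it is as large as the probabilities being estimated.

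Later work has refined the comparison in the interior. On compact sets, the Laplace expansions of Kass, Tierney, and Kadane [4] reduce the remainder to $O(N^{-2})$. Yanagimoto and Miyata [5] relate posterior means and modes to order $O_p(N^{-2})$. Okudo and Yano [6] construct pairs of priors that match a posterior mean to a posterior mode in general regular models, using the $\alpha$-parallel priors of [7], and S. Yano [8] extends such comparisons to other decision rules. The MDL estimator considered here is also Firth's bias-reduced estimator [9]; see [10] for this connection and [11] for its finiteness in binomial regression. Nonasymptotic normal approximations to posteriors are given in [12], [13]. All these approximations rest on a nearly normal posterior. Close to the boundary the posterior need not become normal, and to our knowledge the worst-case difference between the estimators has not been determined.

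We obtain the following results. For a bounded sufficient statistic, the compact set can be replaced by the single number $N\hat\lambda$. We give the leading term of the difference between the Bayes and MDL estimates, with a remainder bound that is uniform over the data and over the base measure (Theorems 1 and 2). Our main result (Theorem 3) concerns finite alphabets and places no restriction on the data. The worst-case difference is $O(N^{-1-\gamma})$, where $\gamma$ describes the arrangement of the alphabet at the vertices of its convex hull. We prove a matching lower bound for generic base measures, and for all base measures when $0<\gamma<1$. If $\gamma=1$, the interior rate $O(N^{-2})$ holds for every sequence. If $\gamma=0$, the equivalence generically fails already at order $1/N$. It fails in this way for discrete normal distributions and for the Boltzmann machine with three units.

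## II. Preliminaries

*Definition 1:* Let $\nu$ be a finite measure on $\Re^n$ whose support $\mathcal X$ has finite diameter $R$ and lies in no hyperplane. Its exponential family consists of the densities
$$p(x|\theta)=e^{\theta\cdot x-\psi(\theta)},\qquad \psi(\theta)=\ln\int e^{\theta\cdot x}\nu(dx),\qquad\theta\in\Re^n .$$

Let $P$ be the convex hull of $\mathcal X$. The expectation parameter $\eta=\nabla\psi$ is a diffeomorphism of $\Re^n$ onto the interior $P^\circ$ [14], and we write $\theta(y)$ for its inverse. Let $\partial_i=\partial/\partial\theta^i$. The Fisher information is $g=\nabla^2\psi$, its inverse has entries $g^{ij}$, and its least eigenvalue is $\lambda(\theta)$. We put $g[v]=v^{\mathsf T}gv$ and $T_{ijk}=\partial_ig_{jk}$, and we sum over indices that appear once above and once below. The Kullback–Leibler divergence is
$$D(\theta\|\theta')=\psi(\theta')-\psi(\theta)-\eta(\theta)\cdot(\theta'-\theta).$$

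For data $x^N$ with mean $\bar x$, put
$$U(\theta)=N(\psi(\theta)-\bar x\cdot\theta)-\tfrac12\ln\det g(\theta).\tag{1}$$
The posterior density under Jeffreys prior is proportional to $e^{-U}$. We denote posterior expectation by $\langle\cdot\rangle$.

- The *projected Bayes estimate* has expectation parameter $\tilde\eta=\langle\eta\rangle$ [1, Proposition 1].
- The *MDL estimate* with respect to $\eta$ is a minimizer $\theta^*$ of $U$ [1, Section V]. Our results hold for every choice of minimizer. An asterisk denotes evaluation at $\theta^*$.

Both $\tilde\eta$ and $\eta^*$ are equivariant under affine changes of $x$, so we may assume $0\in\mathcal X$.

Let $Q=e^{(n+1)\psi}\det g$ and $\tilde x=(1,x)$. Since $\det g=\det E_\theta[\tilde x\tilde x^{\mathsf T}]$, the Cauchy–Binet formula gives
$$Q(\theta)=\frac1{(n+1)!}\int\det(\tilde z_0,\dots,\tilde z_n)^2\,e^{\theta\cdot(z_0+\dots+z_n)}\,\nu(dz_0)\cdots\nu(dz_n).\tag{2}$$
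Such expansions are standard in the study of Jeffreys prior; see [15]. Define the vector fields
$$m=\nabla\ln Q=E_\theta\big[(1+g^{-1}[x-\eta])\,x\big],\qquad b=\tfrac14\,\partial_j(g^{jk}\partial_km).\tag{3}$$
The second expression for $m$ follows from $\partial_i\ln\det g=T_{ijk}g^{jk}$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $R$, and the order of any derivative involved. The first inequality below is of the self-concordance type used by Bach [16].

*Proposition 1:* For all $\theta$ and $v$,
$$e^{-R|v|}g(\theta)\le g(\theta+v)\le e^{R|v|}g(\theta),\tag{4}$$
$$D(\theta\|\theta+v)\ge c\,g(\theta)[v]/(1+|v|),\tag{5}$$
$$|\eta(\theta+v)-\eta(\theta)-g(\theta)v|\le R\,D(\theta\|\theta+v).\tag{6}$$
Every partial derivative of $g$ lies between $-Cg$ and $Cg$. The fields $m$ and $\nabla\ln\det g$ and their derivatives are bounded by $C$. The matrix $g^{-1}$, the field $b$, and their derivatives are bounded by $C/\lambda$.

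*Proof:* Since $T$ is the third central moment of $x$, we have $|T(u,u,\cdot)|\le R\,g[u]$. Integration along a segment gives (4). Taylor's formula gives
$$D(\theta\|\theta+v)=\int_0^1(1-\tau)\,g(\theta+\tau v)[v]\,d\tau,$$
which with (4) yields (5). The vector in (6) is the same integral with $T(v,v,\cdot)$ in place of $g[v]$, so (6) follows.

Every derivative of $p(x|\theta)$ is bounded by $Cp(x|\theta)$, and
$$g=\tfrac12\iint(x-y)(x-y)^{\mathsf T}p(x|\theta)p(y|\theta)\,\nu(dx)\nu(dy).\tag{7}$$
This proves the assertion about derivatives of $g$. Every derivative of $g^{-1}$ therefore has the form $g^{-1/2}Ag^{-1/2}$ with $|A|\le C$. By (2), the derivatives of $\ln Q$ are cumulants of a random vector in $(n+1)P$, so they are bounded. The remaining assertions follow. Q.E.D.

## III. The Bayes Estimator

Put $M=N+(n+1)/2$, so that $U=M\psi-N\bar x\cdot\theta-\frac12\ln Q$.

When $\mathcal X$ is finite, (2) reads $Q=\sum_Bq_Be^{\theta\cdot\sigma_B}$. Here $B$ runs over the affinely independent sets of $n+1$ points of $\mathcal X$, $\sigma_B=\sum_{x\in B}x$, and $q_B>0$. Comparing this sum with its largest term gives
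$$U=\min_BU_B+O(1),\qquad U_B=M(\psi-y_B\cdot\theta),\qquad y_B=\frac{N\bar x+\sigma_B/2}{M},\tag{8}$$
where the $O(1)$ term is bounded in terms of $\nu$ alone. Since $\sigma_B/(n+1)\in P^\circ$, each $y_B$ lies in $P^\circ$.

The next proposition uses integration by parts, as in [17] and [1, Section IV].

*Proposition 2:* Suppose that $\bar x\in P^\circ$ or that $\mathcal X$ is finite. Then both estimates exist, and
$$M\tilde\eta=N\bar x+\tfrac12\langle m\rangle,\qquad M\eta^*=N\bar x+\tfrac12m^*.\tag{9}$$
In particular, $|\tilde\eta-\eta^*|\le C/N$.

*Proof:* For $y\in P^\circ$, the function $\psi-y\cdot\theta$ grows at least linearly, by (5). Hence so does $U$. This follows from (1) and the boundedness of $\det g$ in the first case, and from (8) in the second. Thus $U$ attains its minimum and $e^{-U}$ decays exponentially. The gradient $\nabla U=M\eta-N\bar x-m/2$ is bounded, so $\langle\nabla U\rangle=0$. Also $\nabla U(\theta^*)=0$. Q.E.D.

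*Theorem 1:* Assume the hypothesis of Proposition 2. Let $\theta_0$ satisfy $|\bar x-\eta(\theta_0)|\le C_0/N$, and put $\Lambda=N\lambda(\theta_0)$. Then
$$\left|\tilde\eta-\eta^*-\frac{b(\theta_0)}{N^2}\right|\le\frac{C}{N\Lambda^2}.\tag{10}$$
If $\Lambda\ge\Lambda_0$, then $\theta^*$ is unique and $|\theta^*-\theta_0|\le C/\Lambda$. The constants $C$ and $\Lambda_0$ depend only on $n$, $R$, and $C_0$.

The proof occupies the next section. It uses the following notation, which we also need in Section V:
$$v=\theta-\theta^*,\qquad \xi=(Ng^*)^{1/2}v,\qquad K=ND(\theta^*\|\theta),\qquad W=U(\theta)-U(\theta^*),$$
$$J=(\nabla m)^*(g^*)^{-1},\qquad r=m-m^*-J(\eta-\eta^*).$$
Since $\nabla U(\theta^*)=0$, the difference $W-K$ is the first-order Taylor remainder of $-\frac12\ln\det g$. Proposition 1 therefore gives
$$|W-K|\le C\min\{|v|,|v|^2\},\qquad K\ge c|\xi|^2/(1+|v|).\tag{11}$$
From (9) and (6), respectively,
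$$(2MI-J)(\tilde\eta-\eta^*)=\langle r\rangle,\tag{12}$$
$$|r|\le|m-m^*-(\nabla m)^*v|+R|J|K/N.\tag{13}$$

## IV. Proof of Theorem 1

For $\Lambda<\Lambda_0$, (10) follows from Proposition 2 and $|b|\le C/\lambda$. So let $\Lambda\ge\Lambda_0$, with $\Lambda_0$ large.

We first locate $\theta^*$. For a unit vector $u$ and $s>0$, (1) and (4) give
$$u\cdot\nabla U(\theta_0+su)\ge c\Lambda\min\{s,1\}-C .$$
Hence every stationary point of $U$ is within distance $C/\Lambda<1$ of $\theta_0$. On the unit ball around $\theta_0$ we have $\nabla^2U\ge(c\Lambda-C)I>0$, so the stationary point is unique. With $\epsilon=\Lambda^{-1/2}$, (4) now gives
$$|v|\le C\epsilon|\xi|,\qquad |J|\le CN\epsilon^2 .$$

Next we expand the posterior. By (11), $|W-K|\le C\epsilon^2K$, so
$$W\ge K/2\ge c|\xi|^2/(1+|\xi|).\tag{14}$$
For $|v|\le1$, Taylor's formula and Proposition 1 give
$$W=\tfrac12|\xi|^2+w_3(\xi)+O\big(\epsilon^2(1+|\xi|)^4\big),$$
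where $w_3=NT^*(v,v,v)/6$ is a cubic form with $|w_3|\le C\epsilon|\xi|^3$. Apply the inequality
$$|e^{-a}-e^{-a'}(1-a+a')|\le\tfrac12(a-a')^2e^{-\min\{a,a'\}}$$
with $a=W$ and $a'=|\xi|^2/2$. Using (14), we get
$$e^{-W}=e^{-|\xi|^2/2}(1-w_3)+O(\epsilon^2e^{-c|\xi|}).\tag{15}$$
If $|v|>1$, then $|\xi|\ge c/\epsilon$, and each term in (15) is separately $O(\epsilon^2e^{-c|\xi|})$. Thus (15) holds everywhere, and $\int e^{-W}d\xi=(2\pi)^{n/2}+O(\epsilon^2)$.

Now we expand $r$, which vanishes at $\theta^*$ together with its gradient. Let $|v|\le1$ and $k\in\{2,3,4\}$. By Proposition 1, the $k$th derivative of $\tau\mapsto r(\theta^*+\tau v)$ on $[0,1]$ is bounded by
$$C|v|^k+C|J|\,|v|^{k-2}g^*[v]\le C\epsilon^k|\xi|^k .$$
Hence $r=r_2+r_3+O(\epsilon^4|\xi|^4)$ for $|v|\le1$, where $r_k$ is a form of degree $k$ with $|r_k|\le C\epsilon^k|\xi|^k$.

For $|v|>1$, (13) and (14) give $|r|\le C(|\xi|+W)$. By (14), this region contributes at most $C\int_{|\xi|\ge c/\epsilon}e^{-c|\xi|}d\xi=O(\epsilon^4)$ to each of $\langle r\rangle$, $\langle r_2\rangle$, and $\langle r_3\rangle$.

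Integrate against (15). The odd terms $r_3$ and $r_2w_3$ have Gaussian mean zero, and $r_3w_3$ contributes $O(\epsilon^4)$. Only $r_2$ remains, so
$$\langle r\rangle=\frac1{2N}\big(g^{jk}\partial_j\partial_km-g^{jk}T_{jki}g^{il}\partial_lm\big)^*+O(\epsilon^4)=\frac{2b^*}{N}+O(\epsilon^4).$$
The last step uses $\partial_jg^{jl}=-g^{jk}T_{jki}g^{il}$.

Since $\lambda\le R^2$, we have $1/N\le C\epsilon^2$, and so $2MI-J=2N(I+O(\epsilon^2))$. Also $|b^*|/N\le C\epsilon^2$. Hence (12) gives
$$\tilde\eta-\eta^*=b^*/N^2+O(\epsilon^4/N).$$
Finally, $|b^*-b(\theta_0)|\le C|\theta^*-\theta_0|/\lambda(\theta_0)\le CN\epsilon^4$. This proves (10). Q.E.D.

*Remark:* The proof also applies in the setting of [1, Theorem 2]. There $\mathcal X$ may be unbounded, $\theta$ is confined to an open set $\Theta$, and $\bar x$ lies in a compact set $H_{in}\subset\eta(\Theta)$. Assumptions 2 and 4 of [1], with the domination inequality in its Appendix, give a sample size $N'$ at which $\sup_\Theta e^{-U}$ and $\int_\Theta(1+|\eta|)e^{-U}d\theta$ are bounded over $\bar x\in H_{in}$. For $N>N'$, the posterior acquires the further factor $e^{-(N-N')D(\hat\theta\|\theta)}$, where $\hat\theta=\theta(\bar x)$.

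Take a ball of small fixed radius around $\hat\theta$. By convexity, $D(\hat\theta\|\theta)\ge c$ on and outside its boundary. So $\theta^*$ lies in the ball for large $N$, and restricting the posterior to the ball changes $\tilde\eta$ and (9) by $O(e^{-cN})$. Inside the ball the bounds of Proposition 1 hold by compactness, with constants depending on the family and $H_{in}$. Therefore
$$\tilde\eta-\eta^*=b(\hat\theta)/N^2+O(N^{-3})$$
uniformly on $H_{in}$. For the variance of a normal distribution the leading term is $-3\hat\sigma^2/N^2$, in agreement with the closed forms in [1, Example 2].

## V. The MDL Estimator Near the Boundary

When $\Lambda$ stays bounded, Theorem 1 says no more than Proposition 2. We now treat this range for a finite alphabet $\mathcal X$. Write $\nu_x=\nu(\{x\})$ and $p_\theta(x)=\nu_xp(x|\theta)$, and define
$$\Delta_N=\max_{x^N\in\mathcal X^N}|\tilde\eta-\eta^*| .$$
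In this section constants may depend on $\mathcal X$ and $\nu$, but not on $N$ or the data. A statement holds for *generic* $\nu$ if it holds for all $(\nu_x)\in(0,\infty)^{\mathcal X}$ outside the zero set of a nonzero polynomial.

*Definition 2:* A *frame* is an affine coordinate system whose origin is a vertex of $P$ and whose unit points $e_1,\dots,e_n$ belong to $\mathcal X$. For $0<\gamma\le1$, it is a *$\gamma$-frame* if every coordinate of every point of $\mathcal X$ belongs to
$$\{0,1\}\cup[1+\gamma,\infty).$$
The *gap* of $\mathcal X$ is the largest $\gamma\in(0,1]$ such that every vertex of $P$ is the origin of a $\gamma$-frame. If there is no such number, the gap is $0$.

From now on $\gamma$ denotes the gap. There are finitely many frames, so passing to one of them changes norms and eigenvalues by bounded factors only.

Suppose $\gamma>0$. Given $\theta$, take a $\gamma$-frame whose origin maximizes $\theta\cdot x$ on $P$, and put $t_i=e^{\theta^i}\le1$. Then $e^{\psi}$ lies between two positive constants, and $e^{\theta\cdot x}\le t_i$ whenever $x_i\ne0$. Hence
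$$p_\theta(0)\ge c,\qquad ct_i\le p_\theta(e_i)\le\eta_i\le Ct_i,\qquad |g_{ij}|\le Ct_j,\qquad g\ge c\operatorname{diag}(t).\tag{16}$$
The last inequality comes from the pairs $\{0,e_i\}$ in (7). Since $P$ lies in the nonnegative orthant, (16) implies $\lambda(\theta)\ge c\operatorname{dist}(\eta(\theta),\partial P)$.

Let $\mathcal Y$ be the convex hull of the points $y_B$ in (8). By (9) it contains $\tilde\eta$ and $\eta^*$. Its diameter is at most $C/N$. Its distance from $\partial P$ is at least $c/N$, because distance to the boundary is concave on $P$. Consequently
$$\lambda(\theta(y))\ge c/N,\qquad|\theta(y)-\theta(y')|\le CN|y-y'|\le C\qquad(y,y'\in\mathcal Y).\tag{17}$$

The following bound takes the place of the normal approximation.

*Lemma 1:* If $\gamma>0$, then $|v|\le C|\xi|\le C(1+K)$, and $\langle(1+K)^q\rangle\le C_q$ for every $q>0$.

*Proof:* The first assertion follows from (17) and (11). Put $\theta_B=\theta(y_B)$. By (5) and (17),
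$$U_B(\theta)-U_B(\theta_B)=MD(\theta_B\|\theta)\ge c|v|-C .$$
By (8) and the minimality of $\theta^*$, we have $U_B(\theta_B)\ge U(\theta_B)-C\ge U(\theta^*)-C$. Using (8) again gives $W\ge c|v|-C$. Then (11) gives $K\le W+C|v|\le C(1+W)$.

On the other hand, $W\le C$ for $|\xi|\le1$, by (4) and (11). Thus $\int e^{-W}d\xi\ge c$, and
$$\langle(1+K)^q\rangle\le C\int(1+K)^qe^{-cK}d\xi\le C_q\int e^{-c|\xi|}d\xi .$$
Q.E.D.

*Lemma 2:* For every $\nu$, $\Delta_N\le CN^{-1-\gamma}$.

*Proof:* For $\gamma=0$ this is Proposition 2. Let $\gamma>0$, and take the frame and the numbers $t_i$ of (16) at $\theta^*$. Since $\eta^*\in\mathcal Y$, we have $t_i\ge c/N$, and hence
$$t_i^\gamma\le CN^{1-\gamma}t_i .$$

Put $\alpha=\sigma_B-(1,\dots,1)$. No set $B$ lies in a coordinate hyperplane, so every coordinate of $\alpha$ belongs to $\{0\}\cup[\gamma,\infty)$. Also $\alpha=0$ for $B=\{0,e_1,\dots,e_n\}$. Give $B$ the probability $q_Be^{\theta\cdot\sigma_B}/Q(\theta)$. Then $\nabla m$ and $\nabla^2m$ are the second and third central moments of the bounded vector $\alpha$.

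Let $v_+=\max\{0,v^1,\dots,v^n\}$. At every point of the segment from $\theta^*$ to $\theta^*+v$, comparison with the term $\alpha=0$ gives
$$\Pr\{\alpha_i\ne0\}\le Ct_i^\gamma e^{Cv_+}\le CN^{1-\gamma}t_i\,e^{Cv_+}.\tag{18}$$

Taking $v=0$, we see that $(\nabla m)^*\operatorname{diag}(t)^{-1}$ has norm at most $CN^{1-\gamma}$. By (16), the matrix $g^*\operatorname{diag}(t)^{-1}$ has bounded entries and determinant at least $c$, so its inverse is bounded. Therefore
$$|J|\le CN^{1-\gamma}.\tag{19}$$

Next consider $r'=m-m^*-(\nabla m)^*v$. We have
$$|\nabla^2m(v,v)|\le C\operatorname{Var}(v\cdot\alpha)\le C\sum_i(v^i)^2\Pr\{\alpha_i\neq0\}.$$
Taylor's formula, (18), and (16) then give
$$|r'|\le CN^{-\gamma}e^{Cv_+}|\xi|^2 .$$

To control $v_+$, use the Hellinger bound $\sum_x(\sqrt{p_\theta(x)}-\sqrt{p_{\theta^*}(x)})^2\le K/N$. If $K\le Np_{\theta^*}(0)/4$, it yields
$$p_\theta(0)\ge p_{\theta^*}(0)/4\ge c,\qquad p_\theta(e_i)\le2p_{\theta^*}(e_i)+2K/N\le Ct_i(1+K).$$
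The ratio $p_\theta(e_i)/p_\theta(0)$ is a constant multiple of $t_ie^{v^i}$. Hence $e^{v_+}\le C(1+K)$, and Lemma 1 gives $|r'|\le CN^{-\gamma}(1+K)^C$. If instead $K>Np_{\theta^*}(0)/4$, the same bound holds, because $|r'|\le C|v|\le C(1+K)^2/N$.

By (13), (19), and Lemma 1, we conclude that $\langle|r|\rangle\le CN^{-\gamma}$. Proposition 2 and (19) give $|J(\tilde\eta-\eta^*)|\le CN^{-\gamma}$. Now (12) proves the lemma. Q.E.D.

We turn to lower bounds.

*Lemma 3:* If $0<\gamma<1$, then for every $\nu$, $\Delta_N\ge cN^{-1-\gamma}$ for all large $N$.

*Proof:* Since $\gamma$ is maximal, there is a $\gamma$-frame in which some point has a coordinate equal to $1+\gamma$, say the $n$th. Let the data run cyclically through $0,e_1,\dots,e_{n-1}$. Then $\bar x_n=0$, and both $\bar x$ and $\eta^*$ tend to a point $z$ in the relative interior of the facet $F=P\cap\{x_n=0\}$.

Write $\theta=(\theta',\ln t)$. We have finite expansions in increasing powers of $t$,
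$$e^\psi=Z_0(\theta')+tZ_1(\theta')+\cdots,\qquad Q=tQ_1(\theta')+t^{1+\gamma}Q_2(\theta')+\cdots,$$
with positive coefficients. As $\eta(\theta)\to z$, the probability of $F$ tends to one, so the conditional mean given $F$ tends to $z$. That conditional mean is a diffeomorphic function of $\theta'$. Hence $\theta'$ converges, and then $t\to0$. It follows that $\eta_n\sim tZ_1/Z_0$ and $m_n-1\sim\gamma t^\gamma Q_2/Q_1$. So for some $\kappa>0$,
$$m_n=1+(\kappa+o(1))\,\eta_n^\gamma\qquad\text{as }\eta\to z.\tag{20}$$

By Pinsker's inequality, $|\eta-\eta^*|^2\le CK/N$. Lemma 1 then shows that $\eta$ leaves any fixed neighborhood of $z$ with posterior probability $O(1/N)=o(N^{-\gamma})$.

Put $S=M\eta_n\ge0$. By (9), $\langle S\rangle=\langle m_n\rangle/2\to1/2$ and $S^*=m_n^*/2\to1/2$. Thus (9) and (20) give
$$2M^{1+\gamma}(\tilde\eta_n-\eta^*_n)=\kappa\big(\langle S^\gamma\rangle-2^{-\gamma}\big)+o(1)=-\kappa\langle\chi(S)\rangle+o(1),$$
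where $\chi(s)=2^{-\gamma}+\gamma2^{1-\gamma}(s-\frac12)-s^\gamma$. This function is convex and nonnegative, and it vanishes only at $1/2$.

It remains to show that $\liminf\langle\chi(S)\rangle>0$. Otherwise $S\to1/2$ in posterior probability along a subsequence. Since $x_n^2\ge x_n$ on $\mathcal X$, we have $Mg_{nn}\ge S-S^2/M$. The identity $\int\partial_n(e^{-S-U})\,d\theta=0$ therefore gives
$$0=\big\langle e^{-S}(Mg_{nn}+S-m_n/2)\big\rangle\ge\big\langle e^{-S}(2S-S^2/M-m_n/2)\big\rangle .$$
By bounded convergence, the right side tends to $e^{-1/2}/2>0$ along the subsequence. This is a contradiction. Q.E.D.

For $\gamma=0$ and $\gamma=1$ we use an auxiliary family, that of a linear combination of independent Poisson counts. Let $A\subset\Re^k\setminus\{0\}$ be a finite spanning set. For $\mu\in(0,\infty)^A$ and $u\in\Re^k$, put
$$G(u)=\sum_{a\in A}\mu_ae^{u\cdot a}aa^{\mathsf T},\qquad\beta(\mu,u)=\partial_j\big(G^{jl}\partial_l\nabla\ln\det G\big),\tag{21}$$
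where the derivatives are taken in $u$.

*Proposition 3:* If $|A|>k$, then $\beta(\mu,0)$ is a rational function of $\mu$ that is not identically zero. If in addition $k=1$, then for every $\mu$ there is a $u$ with $\beta(\mu,u)\ne0$.

We prove this in the Appendix.

For any $\theta_0$ we can choose data whose symbol counts differ from $Np_{\theta_0}(x)$ by less than one. We call these *rounded data for $\theta_0$*. They satisfy the hypothesis of Theorem 1, with $C_0$ depending only on $\mathcal X$.

*Lemma 4:* If $|\mathcal X|>n+1$, then for generic $\nu$, $\Delta_N\ge cN^{-2}$ for all large $N$.

*Proof:* In (21) take $A=\{\tilde x:x\in\mathcal X\}$, $\mu=\nu$, and $u=(u^0,\theta)$. Then $\nabla\ln\det G=(n+1,m(\theta))$. For a function $\phi$ of $\theta$ alone, block inversion gives
$$G^{-1}\nabla\phi=e^{-u^0-\psi}\big(-\eta^{\mathsf T}g^{-1}\nabla\phi,\ g^{-1}\nabla\phi\big).$$
The divergence of this field is $e^{-u^0-\psi}\partial_j(g^{jl}\partial_l\phi)$. Hence $\beta(\nu,0)=e^{-\psi(0)}(0,4b(0))$, and Proposition 3 shows that $b(0)\ne0$ for generic $\nu$. Apply Theorem 1 to rounded data for $\theta_0=0$. Q.E.D.

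Under the following condition, the lower bound of order $1/N$ needs no genericity.

*Assumption 1:* In some frame, every point of $\mathcal X$ other than $0,e_1,\dots,e_n$ has coordinate sum greater than $1$, and some point has a coordinate outside $\{0\}\cup[1,\infty)$.

*Lemma 5:* If $\gamma=0$, then for generic $\nu$, $\Delta_N\ge c/N$ for all large $N$. Under Assumption 1 this bound holds for every $\nu$.

*Proof:* We first find a vertex, taken as the origin, a vector $\omega$, and a linear subspace $L$ of codimension $k\ge1$ such that:

1. $\omega\cdot x>0$ for all $x\in\mathcal X\setminus\{0\}$;
2. the points of $\mathcal X$ with $\omega\cdot x<1$ span $L$;
3. the nonzero images in $\Re^n/L$ of the points with $\omega\cdot x=1$ form a spanning set $A$ with $|A|>k$.

Suppose Assumption 1 holds, and let the exceptional coordinate be the $n$th. Put
$$\tau=\min_{x:\ 0\neq x_n<1}\frac{\sum_ix_i-1}{1-x_n}>0,\qquad\omega=\frac{(1,\dots,1,1+\tau)}{1+\tau},\qquad L=\{x_n=0\}.$$
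Nonzero points in $L$ have $\omega\cdot x>0$, and $\omega\cdot e_i<1$ for $i<n$. Points outside $L$ have $\omega\cdot x\ge1$, with equality for $e_n$ and for a point with $x_n\notin\{0,1\}$. So 1)–3) hold with $k=1$.

Now suppose that $\gamma=0$ and Assumption 1 fails. Take as origin a vertex that has no frame with all coordinates in $\{0\}\cup[1,\infty)$. The polyhedron
$$\{\omega:\ \omega\cdot x\ge1\text{ for all }x\in\mathcal X\setminus\{0\}\}$$
is nonempty and contains no line, so it has an extreme point $\omega$. The points with $\omega\cdot x=1$ then span $\Re^n$. If there were exactly $n$ of them, they would define a frame satisfying Assumption 1. So there are more than $n$, and 1)–3) hold with $L=\{0\}$.

Choose coordinates $x=(x',x'')$ with $L=\{x''=0\}$. Put $\theta=u-\omega\ln s$ and let $s\to\infty$, with $u$ in a compact set. By 1), $p_\theta(0)\to1$ and $\eta\to0$. Moreover, $sp_\theta(x)$ tends to $\infty$, to $(\nu_x/\nu_0)e^{u\cdot x}$, or to $0$, according as $\omega\cdot x$ is less than, equal to, or greater than $1$.

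By 2) and (7), the least eigenvalue of the $x'x'$ block of $sg$ tends to infinity; this block is absent if $L=\{0\}$. The mixed blocks stay bounded. The $x''x''$ block tends to the positive definite matrix
$$\Gamma(u)=\sum_{\omega\cdot x=1}(\nu_x/\nu_0)\,e^{u\cdot x}\,x''x''^{\mathsf T}.$$
Block inversion and the expectation formula in (3) now give
$$(sg)^{-1}\to\operatorname{diag}(0,\Gamma^{-1}),\qquad m''\to\sum_{\omega\cdot x=1}\frac{\nu_x}{\nu_0}e^{u\cdot x}\,\Gamma^{-1}[x'']\,x''=\nabla_{u''}\ln\det\Gamma .$$
In particular, $s\lambda(\theta)$ tends to a positive limit $\lambda_\infty(u)$. By Proposition 1, all derivatives of $(sg)^{-1}$ and $m$ are locally bounded, uniformly in $s$. The convergence therefore extends to all derivatives in $u$. At $u=(0,u'')$ we obtain
$$4b''(\theta)/s\to\beta(\mu,u''),\qquad\mu_a=\sum_{\omega\cdot x=1,\ x''=a}\nu_x/\nu_0\quad(a\in A).$$

The map $\nu\mapsto\mu$ is rational and onto $(0,\infty)^A$. By Proposition 3 we can fix $u''$ with $\beta=\beta(\mu,u'')\neq0$, for generic $\nu$ in general and for every $\nu$ if $k=1$.

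Finally, fix $\rho>0$, put $s=N/\rho$, and take rounded data for $\theta_0=u-\omega\ln s$. Then $\Lambda\to\rho\lambda_\infty$, and (10) gives
$$\liminf_{N\to\infty}N|(\tilde\eta-\eta^*)''|\ge\frac{|\beta|}{4\rho}-\frac{C}{\rho^2\lambda_\infty^2},\tag{22}$$
where $C$ does not depend on $\rho$. The right side is positive for large $\rho$. Q.E.D.

## VI. Bias-Corrected Maximum-Likelihood Estimator

We return to a general bounded support, with constants depending only on $n$ and $R$. Let $\bar x\in P^\circ$, and put $\hat\theta=\theta(\bar x)$, $\hat\lambda=\lambda(\hat\theta)$, and $h=\frac12\nabla\ln\det g$. The bias-corrected MLE of the canonical parameter [1, Section VI] is
$$\theta_{bc}=\hat\theta+g(\hat\theta)^{-1}h(\hat\theta)/N .$$
Put $\eta_{bc}=\eta(\theta_{bc})$.

*Lemma 6:* If $\Lambda=N\hat\lambda\ge1$, then $|\eta_{bc}-\eta^*|\le C/(N\Lambda)$.

*Proof:* The step $u=\theta_{bc}-\hat\theta$ satisfies $|u|\le C/\Lambda\le C$. By (6) and (4),
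$$|\eta_{bc}-\bar x-h(\hat\theta)/N|\le C\,g(\hat\theta)[u]\le C/(N\Lambda).$$
By (1), $\eta^*=\bar x+h^*/N$. Finally, $|h^*-h(\hat\theta)|\le C/\Lambda$. For $\Lambda\ge\Lambda_0$ this follows from Theorem 1, and otherwise from the boundedness of $h$. Q.E.D.

*Remark:* Lemma 6 is sharp already for Bernoulli sources. If the data contain a fixed number $k\ge2$ of ones, then $\Lambda\to k$ and
$$N(\eta_{bc}-\eta^*)\to ke^{1/(2k)}-k-\tfrac12\ge\frac1{8k}.$$
So the bound of Lemma 2 does not extend to the bias-corrected MLE.

## VII. Discussion

Theorem 1 with $\theta_0=\hat\theta$, together with Lemma 6, gives a form of [1, Theorem 2] that needs no compact set.

*Theorem 2:* Let the family be as in Definition 1. For all data with $\bar x\in P^\circ$ and $N\hat\lambda\ge1$, the differences between $\tilde\eta$, $\eta^*$, and $\eta_{bc}$ are at most $C/(N^2\hat\lambda)$, and
$$\big|\tilde\eta-\eta^*-b(\hat\theta)/N^2\big|\le C/(N^3\hat\lambda^2).$$
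The constant $C$ depends only on $n$ and $R$.

The lemmas of Section V give our main result. We write $\asymp$ for upper and lower bounds up to constant factors, valid for all large $N$.

*Theorem 3:* Let $\mathcal X$ be finite, with gap $\gamma$. Let $\Delta_N$ be the largest difference between the projected Bayes estimate with Jeffreys prior and the MDL estimate with respect to $\eta$, over all sequences of length $N$.

a) For every $\nu$, $\Delta_N=O(N^{-1-\gamma})$.

b) If $|\mathcal X|=n+1$, then $\Delta_N=0$. Otherwise $\Delta_N\asymp N^{-1-\gamma}$ for generic $\nu$.

c) If $0<\gamma<1$, or if Assumption 1 holds, then $\Delta_N\asymp N^{-1-\gamma}$ for every $\nu$. Assumption 1 implies $\gamma=0$.

*Proof:* Part a) is Lemma 2. If $|\mathcal X|=n+1$, then $Q$ has a single term, so $m$ is constant and (9) gives $\Delta_N=0$. The lower bounds are Lemmas 3–5. Under Assumption 1, Lemmas 2 and 5 force $\gamma=0$. Q.E.D.

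**TABLE I.** Worst-Case Difference When $|\mathcal X|>n+1$

| Gap | Bound for every $\nu$ | The order is exact for |
|---|---|---|
| $\gamma=1$ | $O(N^{-2})$ | generic $\nu$ |
| $0<\gamma<1$ | $O(N^{-1-\gamma})$ | every $\nu$ |
| $\gamma=0$ | $O(N^{-1})$ | generic $\nu$; every $\nu$ under Assumption 1 |

For generic $\nu$, the gap also decides whether the two estimates assign asymptotically equal code lengths to the next symbol.

*Corollary 1:* Let $\ell_N$ be the maximum of $|\ln p(x|\theta(\tilde\eta))-\ln p(x|\theta^*)|$ over all $x^N\in\mathcal X^N$ and $x\in\mathcal X$. If $\gamma>0$, then $\ell_N=O(N^{-\gamma})$. If $\gamma=0$, then $\liminf\ell_N>0$ for generic $\nu$, and for every $\nu$ under Assumption 1.

*Proof:* The function $\ln p(x|\cdot)$ is $R$-Lipschitz, so the first claim follows from (17) and Lemma 2. For the data used in (22) with $\rho$ large, Theorem 1 gives $|\theta^*-\theta_0|\le C$, and hence $E_{\theta^*}|x''|\le C/N$. Therefore
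$$c/N\le|(\tilde\eta-\eta^*)''|\le C(e^{\ell_N}-1)/N .$$
Q.E.D.

We close with examples.

*Example 1 (One-Parameter Families):* Let $\mathcal X=\{a_0<\dots<a_l\}$ with $l\ge2$. Then
$$\gamma=\min\left\{1,\ \frac{a_2-a_1}{a_1-a_0},\ \frac{a_{l-1}-a_{l-2}}{a_l-a_{l-1}}\right\}.$$
Writing $g=V(\eta)$, we have $m=V'+2\eta$ and $4b=VV'''$. By Morris's classification [18], the only finitely supported families with quadratic $V$ are the affine images of binomial families. For these, $m$ is affine in $\eta$ with slope less than $2$, so (9) gives $\Delta_N=0$.

For every other family, $b(\theta_0)\ne0$ for some $\theta_0$, and Theorem 1 gives $\Delta_N\ge cN^{-2}$. Combining this with Theorem 3, we find that $\Delta_N\asymp N^{-1-\gamma}$ for *every* nonbinomial family. Each $\gamma\in(0,1]$ is the gap of $\{0,1,1+\gamma\}$. For $\{0,3,4\}$ the order is $N^{-4/3}$, which exceeds the bound that [1] gives on compact sets.

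*Example 2 (Grids):* The alphabet $\{0,\dots,l_1\}\times\dots\times\{0,\dots,l_n\}$ has gap $1$. So $\Delta_N=O(N^{-2})$ for every base measure, however dependent the coordinates are.

*Example 3 (Discrete Normal Distributions):* Let $\mathcal X=\{(j,j^2):0\le j\le l\}$ with $l\ge3$. In the frame with origin $(0,0)$ and unit points $(1,1)$ and $(l,l^2)$, the point $(j,j^2)$ has coordinates
$$\left(\frac{j(l-j)}{l-1},\ \frac{j(j-1)}{l(l-1)}\right).$$
For $1<j<l$, the first coordinate is at least $1$ and the second lies in $(0,1)$. So Assumption 1 holds, and $\Delta_N\asymp1/N$ for every $\nu$.

*Example 4 (Boltzmann Machine):* Let $x=(s_1,s_2,s_3,s_1s_2,s_1s_3,s_2s_3)$ with $s\in\{0,1\}^3$. The four points of odd parity have the same sum as the four of even parity. Take the origin at $s=0$, and take as unit points the four odd points and two nonzero even points. The remaining point has coordinates $(1,1,1,1,-1,-1)$. Assumption 1 holds again, and $\Delta_N\asymp1/N$.

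*Example 5 (An Exceptional Base Measure):* Let $\mathcal X$ consist of $(0,0,0)$ and the four points $(1,i,j)$ with $i,j\in\{0,1\}$. Four edges of $P$ meet at the origin, so $\gamma=0$. Let $\nu$ be counting measure. Given $x_1=1$, the other two coordinates are independent, so we can write $\eta=(q_1,q_1q_2,q_1q_3)$.

The map from $\theta$ to the logits of the $q_i$ has Jacobian $1$, and $\det g=q_1^2\prod_iq_i(1-q_i)$. Thus $e^{-U}$ is a product of factors $q_i^{a_i}(1-q_i)^{a_i'}$ with positive exponents. Under the posterior the $q_i$ are independent beta variables, and their means $a_i/(a_i+a_i')$ maximize these factors. Hence $\Delta_N=0$.

Examples 1 and 5 show that the word "generic" cannot be deleted from Theorem 3 b), either for $\gamma=1$ or for $\gamma=0$. For $n\ge2$ we have not classified the exceptional base measures or determined their rates. The behavior at the boundary for unbounded sufficient statistics also remains open.

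## Appendix: Proof of Proposition 3

The vector $\beta(\mu,0)$ is a polynomial in $\mu$ divided by a power of $\det G(0)$, and it is equivariant under linear changes of coordinates. Suppose that it vanishes identically. It then also vanishes when some weights are zero, provided $G(0)$ is invertible.

Choose any basis contained in $A$, take it as the standard basis $e_1,\dots,e_k$, and choose another element $a\in A$. Give weight $\mu_i$ to $e_i$, weight $\varepsilon$ to $a$, and weight zero to all other elements. With $t_i=\mu_ie^{u^i}$,
$$\det G=t_1\cdots t_k\Big(1+\varepsilon e^{u\cdot a}\sum_ia_i^2/t_i\Big),$$
so
$$\nabla\ln\det G=(1,\dots,1)+\varepsilon\sum_ia_i^2\,\frac{e^{u\cdot a}}{t_i}\,(a-e_i)+O(\varepsilon^2).$$
At $\varepsilon=0$, the operator in (21) sends $e^{u\cdot w}$ to $e^{u\cdot w}\sum_jw_j(w_j-1)/t_j$. It annihilates constants for every $\varepsilon$. The coefficient of $\varepsilon$ in $\beta(\mu,0)$ is therefore
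$$\sum_{i,j}\frac{a_i^2(a_j-\delta_{ij})(a_j-\delta_{ij}-1)}{\mu_i\mu_j}\,(a-e_i).$$
Here the coefficient of $\mu_i^{-2}$ is $a_i^2(a_i-1)(a_i-2)(a-e_i)$, and it must vanish. Thus, in every basis contained in $A$, all coordinates of the other elements lie in $\{0,1,2\}$.

Choose $i$ with $a_i\ne0$ and exchange $e_i$ with $a$. In the new basis, $e_i$ has coordinates $1/a_i$ and $-a_j/a_i$ for $j\ne i$. These too must lie in $\{0,1,2\}$, which forces $a_i=1$ and $a_j=0$. Then $a=e_i$, a contradiction.

Now let $k=1$, and suppose that $\beta(\mu,u)=0$ for all $u$. Then $(\ln G)''$ is a constant multiple of $G$. But $(\ln G)''$ is the variance of a nondegenerate distribution on the finite set $A$, so it is positive and bounded, whereas $G$ is unbounded. This is again a contradiction. Q.E.D.
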